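\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\begin{document}
\begin{center}
{\LARGE\bfseries Equilibrium Fluctuations in Random\\[2pt] Matrix Games by Counting Kernels\par}
\vspace{0.65em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
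\end{center}

\begin{abstract}
How much machinery is needed to describe the equilibrium of a large random zero-sum game? Let the $n\times n$ payoffs be independent draws from a fixed symmetric law of finite positive variance $\sigma^2$. Zhou proved that the support size and the value are asymptotically independent and normal, with variances asymptotic to $n/8$ and $\pi^2\sigma^2/(4n^2)$. The same theorem gives convergence of the absolute moments of the centered and rescaled value, and uniqueness of the optimal strategies outside an exponentially rare event. We give a simpler, self-contained proof of the whole theorem, including laws with atoms. One union bound over square submatrices reduces its two hardest steps, uniqueness and the distribution of the weights, to estimates for an unconditioned matrix. A pivot and a swapping argument settle the first. The second moment of a determinant and an entropy bound settle the second. The normal limit then comes from a likelihood ratio between boards of nearby sizes.
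\end{abstract}

\section{The theorem and one union bound}\label{sec:main}

In the simulations of Faris and Maier \cite{FM}, optimal play in a centered random $n\times n$ game used about half of the actions and left a value of order $1/n$. For Gaussian payoffs, Jonasson \cite{Jon} showed that the expected support size is $(1/2+o(1))n$, and Cosson and Massouli\'e \cite{CM} confirmed the order of the value. Berg and Engel \cite{BE} predicted the distribution of the weights by the replica method. Zhou \cite{Zhou} then found the joint limit of support and value for every symmetric law of finite positive variance. That proof, the only one we know, refers its longest estimates to a Lean development. The proof below is short enough to give in full.

Let $\Delta_d$ be the set of probability vectors in $\R^d$. The value of an $r\times c$ matrix $A$ is
\[
 V(A)=\max_{p\in\Delta_r}\min_j\,(p^\top A)_j=\min_{q\in\Delta_c}\max_i\,(Aq)_i ,
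\]
and the vectors attaining these extrema are the optimal strategies. Let $A_n$ be an $n\times n$ matrix of independent copies of $m+Y$, where $m$ is a constant and $Y$ has the same law as $-Y$. Put $V_n=V(A_n)$ and $W_n=V_n-m$. Let $K_R$ and $K_C$ be the support sizes of an optimal row strategy and an optimal column strategy. If several sizes occur, they may be selected in any measurable way.

\begin{theorem}[Zhou {\cite[Theorem 1.1]{Zhou}}]\label{thm:main}
Assume $0<\sigma^2=\E Y^2<\infty$, and let $Z_1,Z_2$ be independent standard normal variables. Then
\begin{equation}\label{eq:main}
 \left(\frac{K_R-n/2}{\sqrt{n/8}},\ \frac{K_C-n/2}{\sqrt{n/8}},\ \frac{nW_n}{\sigma}\right)
 \ \Longrightarrow\ \left(Z_1,Z_1,\frac\pi2Z_2\right).
\end{equation}
Moreover, if $K$ is $K_R$ or $K_C$ and $s>0$ is fixed, then
\begin{equation}\label{eq:moments}
 \frac{\Var(K)}n\to\frac18,\qquad \frac{n\sd(V_n)}\sigma\to\frac\pi2,\qquad
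 \E\left|\frac{nW_n}\sigma\right|^s\to\left(\frac\pi2\right)^s\E|Z_2|^s .
\end{equation}
There are $C,\gamma>0$, depending on the law, such that outside an event of probability at most $Ce^{-\gamma n}$ each player has exactly one optimal strategy and $K_R=K_C$.
\end{theorem}

Every game has an equilibrium determined by a square submatrix, called a kernel. A kernel of size $k$ can be placed in at most $4^n$ ways. Each of the $2(n-k)$ remaining actions is typically compatible with it with probability near $1/2$. So if a $k\times k$ matrix with independent entries is a kernel of some kind with probability at most $4^{-k}e^{-\gamma k}$, then that kind is exponentially unlikely at equilibrium. Section~\ref{sec:kernels} makes this union bound precise.

We apply it twice. Section~\ref{sec:unique} excludes zero weights and ties, which gives uniqueness. This replaces the lattice estimates, the surplus bound and the candidate lists of \cite{Zhou}. Since uniqueness comes first, the limit theorem is proved directly for laws with atoms, and supports need not be transferred from a perturbed board. Section~\ref{sec:weights} excludes every distribution of weights except the half-normal one. It takes the place of the argument by truncation, Gaussian replacement, nets and Gordon's inequality. Section~\ref{sec:limit} derives the limit and the moments without passing to Poisson dimensions and back.

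Several ideas are Zhou's: the counting formula \eqref{eq:count} with its tail bound, the recovery of support and value from two passing probabilities, the Fourier estimate in Lemma~\ref{lem:local}, and the crude moment bound at the end. We prove what we need of them. Other sources are credited where they enter. Beyond the classical limit theorems and Fourier inversion, we quote the existence of a kernel, the symmetrization, contraction and bounded-differences inequalities, and Selberg's approximations of an interval. We do not treat the other results of \cite{Zhou}, such as the exponential rate of $\Pp(W_n=0)$.

\section{From a kernel to the whole board}\label{sec:kernels}

Shifting and rescaling the payoffs does not change optimal play, so we take $m=0$ and $\sigma=1$. The characteristic function $\phi$ of $Y$ is real. For each $\theta\in(0,1)$ there is $u_\theta\in(0,1]$ with
\begin{equation}\label{eq:phi}
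 |\phi(u)|\le e^{-\theta u^2/2}\qquad(|u|\le u_\theta).
\end{equation}
The letter $a$ denotes a fresh vector of independent copies of $Y$, and $M_k$ a $k\times k$ matrix of such copies. The variable $Z$ is standard normal, and $\|\cdot\|$ is the Euclidean norm.

We will compare boards of slightly different sizes. So let $B$ be an $r\times c$ matrix of independent copies of $Y$, where
\[
 n\le r,c\le n+n^{2/3}.
\]
An event is \emph{exponentially unlikely} if its probability is at most $Ce^{-\gamma n}$, and its complement is then \emph{exponentially likely}. Constants, and the meaning of ``large $k$'', may depend on the law and on parameters that have been fixed. The map $B\mapsto-B^\top$ exchanges the players, so a statement proved for one player also holds for the other.

\subsection{Kernels and a pivot}

A $k\times k$ matrix $M$ is a \emph{kernel} if
$\widehat M=\left(\begin{smallmatrix}M&\one\\ \one^\top&0\end{smallmatrix}\right)$
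is invertible and
\[
 Mq=v\one,\qquad p^\top M=v\one^\top
\]
for some $p,q\in\Delta_k$ and $v\in\R$. By invertibility, $p,q,v$ are unique and the affine hull of the rows is the hyperplane $\{y:y\cdot q=v\}$. The kernel is \emph{positive} if $p$ and $q$ have no zero coordinate.

When $M$ is a submatrix of $B$, extend $p$ and $q$ by zeros. An outside row $i$ \emph{passes} if $(Bq)_i\le v$, and an outside column $j$ passes if $(p^\top B)_j\ge v$. In the case of equality the action \emph{ties}. The kernel is \emph{optimal} if all outside actions pass, that is, if $p$ and $q$ are optimal for $B$. By the theorem of Shapley and Snow \cite{SS}, every real matrix has an optimal kernel.

Call an optimal kernel \emph{strict} if it is positive and no outside action ties. Let $\cS$ be the event that $B$ has a strict kernel. On $\cS$, complementary slackness shows that any optimal column strategy is supported on the columns of that kernel and pays exactly $v$ on each of its rows. It therefore equals $q$, and the same reasoning applies to $p$. Hence on $\cS$ both optimal strategies are unique, the strict kernel is unique, and its size $K$ is the size of both supports.

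A zero weight can be turned into a tie by one pivot.

\begin{lemma}\label{lem:pivot}
Let $M$ be a kernel with $q_j=0$. For some $i$, deleting row $i$ and column $j$ leaves a kernel with value $v$, column strategy $q$, and a row strategy $p'\le2p$. In particular, the deleted row ties with the smaller kernel.
\end{lemma}
\begin{proof}
Let $(d^\top,s)$ be row $j$ of $\widehat M^{-1}$, so that $d^\top M+s\one^\top=e_j^\top$ and $d^\top\one=0$. Multiplying the first equation by $q$ gives $s=0$, and then $d\ne0$. Choose $i$ to minimize $p_i/|d_i|$ among the indices with $d_i\ne0$, and set $p'=p-(p_i/d_i)d$. Then $p'\in\Delta_k$, $p'\le2p$ and $p'_i=0$. Also $p'$ earns $v$ against every column other than $j$. By Cramer's rule, $d_i\ne0$ means that $\widehat M$ remains invertible after row $i$ and column $j$ are deleted.
\end{proof}

Thus, off $\cS$, some kernel in $B$ ties with an outside action. If the entries have a density, this has probability zero, and $\cS$ holds almost surely.

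\subsection{Counting the unused actions}

For a fixed kernel define
\[
 F=\Pp(a\cdot q<v),\qquad G=\Pp(a\cdot p>v),\qquad \rho=\Pp(a\cdot q=v).
\]
Let $\nu_k$ be the law of $M_k$ restricted to positive kernels. Given a kernel, the outside actions are tested on disjoint sets of entries. As there is at most one strict kernel, its distribution is
\begin{equation}\label{eq:count}
 \Pp_{r,c}(\cS,\ K=k,\ dM)=\binom rk\binom ckF^{r-k}G^{c-k}\,\nu_k(dM).
\end{equation}
This formula and the next lemma hold for every entry law and all $r,c\ge1$. For atomless laws they are in \cite[Section 2.1]{Zhou}. One-sided versions appear in the work of Campi and Garatti on random convex programs \cite{CG,GC}.

\begin{lemma}\label{lem:tail}
For $h>0$,
\[
 \Pp(\cS,\ |F-1+K/r|\ge h)\le6e^{-rh^2/8},\qquad
 \Pp(\cS,\ |G-1+K/c|\ge h)\le6e^{-ch^2/8}.
\]
\end{lemma}
\begin{proof}
We may assume $h\le1$. Put $d=\lfloor rh/2\rfloor$ and $w_j=\binom jkF^{j-k}$. For $j>k$ we have $(1-k/j)w_j=Fw_{j-1}$. If also $|j-r|\le d$, then $|k/j-k/r|\le d/r$.

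If $F\ge1-k/r+h$, it follows that $w_{j-1}\le(1-d/r)w_j$ for $r<j\le r+d$. If $F\le1-k/r-h$, then $k\le r-2d$ and $w_j\le(1-d/r)w_{j-1}$ for $r-d<j\le r$. In both cases $w_r\le e^{-d^2/r}(w_{r+d}+w_{r-d})$. The measure \eqref{eq:count} has total mass at most one on the boards with $r\pm d$ rows. So the first probability is at most $2e^{-d^2/r}$, and $d^2\ge r^2h^2/8-1$. The same computation applies to columns.
\end{proof}

\subsection{Each unused action passes about half the time}

Let $\cT(\Lambda,b)$ be the set of kernels, of any size $k$, that satisfy
\[
 \|p\|,\|q\|\le\Lambda/\sqrt k,\qquad |v|\le b/\sqrt k .
\]

\begin{lemma}\label{lem:coarse}
Fix $\Lambda,b>0$. There is $\delta>0$ such that, for large $k$ and all $q\in\Delta_k$ with $\|q\|\le\Lambda/\sqrt k$,
\[
 \delta\le\Pp\bigl(|a\cdot q|\le b/\sqrt k\bigr)\le2b .
\]
\end{lemma}
\begin{proof}
The coordinates with $q_j\le2\Lambda^2/k$ carry at least half of the mass of $q$. Their contribution to $\sqrt k\,a\cdot q$ therefore has variance in $[1/4,\Lambda^2]$. By Lindeberg's theorem, its distribution function is uniformly within $o(1)$ of the centered normal one with that variance. This normal has density less than $0.8$, which gives the upper bound. The contribution of the other coordinates is independent and lies in $[-2\Lambda,2\Lambda]$ with probability at least $3/4$. This gives the lower bound.
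\end{proof}

By symmetry of $a$, every large kernel in $\cT(\Lambda,b)$ has the following property:
\begin{equation}\label{eq:half}
 \text{$F$, $G$, $\Pp(a\cdot q\le v)$ and $\Pp(a\cdot p\ge v)$ all lie in $[\tfrac12-b,\tfrac12+b]$.}
\end{equation}

\begin{proposition}\label{prop:tame}
There is a constant $\Lambda_0$ such that, for each fixed $b>0$, it is exponentially likely that every optimal kernel of $B$ lies in $\cT(\Lambda_0,b)$ and has size at least $n/\Lambda_0^2$.
\end{proposition}
\begin{proof}
\emph{The norms.} We use the small-ball method of Koltchinskii and Mendelson \cite{KM}. Let $\psi$ be the continuous function equal to $u$ on $[-1,0]$, equal to $2u$ on $[0,1]$, and constant on each side of $[-1,1]$. For a unit vector $x$ and $t=u_{1/2}$, symmetry and \eqref{eq:phi} give
\[
 \E\psi(a\cdot x)=\tfrac12\E\min(|a\cdot x|,1)\ge\tfrac14\bigl(1-\E\cos(t\,a\cdot x)\bigr)\ge\tfrac14(1-e^{-t^2/4})=:4\alpha .
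\]
By concavity of $\min(u,1)$, we get $\E\psi(a\cdot x)\ge4\alpha\|x\|$ whenever $\|x\|\le1$. Put
\[
 U=\{x\in\R^c:\|x\|\le1,\ \|x\|_1\le\kappa\sqrt n\},\qquad
 D=\sup_{x\in U}\Bigl[\E\psi(a\cdot x)-\frac1r\sum_i\psi((Bx)_i)\Bigr].
\]
As $\psi$ is $2$-Lipschitz, symmetrization and contraction \cite[Chapter 11]{BLM} give
$\E D\le\frac4r\E\sup_U\sum_i\varepsilon_i(Bx)_i$, with independent fair signs $\varepsilon_i$. The signs can be dropped by symmetry. Set $h=B^\top\one/\sqrt r$, and split its coordinates at a level $L$. This yields
\[
 \E D\le\frac4{\sqrt r}\,\E\sup_{x\in U}h\cdot x\le4L\kappa+4\bigl(2\,\E[h_1^2;|h_1|>L]\bigr)^{1/2}.
\]
The variables $h_1^2$ are uniformly integrable, because $h_1\Rightarrow Z$ and $\E h_1^2=1$. Choose $L$ and then $\kappa$ so that $\E D\le\alpha/2$. Changing one row changes $D$ by at most $3/r$. The bounded-differences inequality \cite[Chapter 6]{BLM} gives $\Pp(D>\alpha)\le e^{-r\alpha^2/18}$.

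Suppose $D\le\alpha$. For $x\in U$ we have $\psi(\max_i(Bx)_i)\ge4\alpha\|x\|-\alpha>-1$, and hence $\max_i(Bx)_i\ge2\alpha\|x\|-\alpha$. Taking $x=q/(\|q\|+1/(\kappa\sqrt n))$ shows that
\[
 \max_i(Bq)_i\ge\alpha\Bigl(\|q\|-\frac1{\kappa\sqrt n}\Bigr)\qquad\text{for all }q\in\Delta_c .
\]
Add the corresponding inequality for $-B^\top$, and put $\Lambda_0=3/\alpha+3/\kappa$. It is exponentially likely that, for all strategies $p$ and $q$,
\begin{equation}\label{eq:gap}
 \max_i(Bq)_i-\min_j(p^\top B)_j\le\frac2n\quad\Longrightarrow\quad\|p\|,\|q\|\le\frac{\Lambda_0}{\sqrt{2n}} .
\end{equation}
A kernel in an $r\times c$ board has $\|q\|^{-2}\le k\le2n$. So \eqref{eq:gap} gives the required bounds on the norms and the size.

\emph{The value.} Add independent noise, uniform on $[-1/n,1/n]$, to the entries of $B$. The new board almost surely has a strict kernel. Denote its data by $k',p',q',v'$, and compute $F',G'$ under the new entry law. We have $|v'-V(B)|\le1/n$, and $p',q'$ satisfy the hypothesis of \eqref{eq:gap}.

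Work on the event \eqref{eq:gap} and put $\epsilon=b/(2\Lambda_0)$. If $v'>1/n+\epsilon/\sqrt{k'}$, then symmetry and Lemma~\ref{lem:coarse} give
\[
 G'\le\tfrac12,\qquad F'\ge\tfrac12+\tfrac12\Pp\bigl(|a\cdot q'|\le\epsilon/\sqrt{k'}\bigr)\ge\tfrac12+\tfrac\delta2 .
\]
If $-v'$ exceeds the same threshold, the roles of $F'$ and $G'$ are reversed. But $|k'/r-k'/c|\le n^{-1/3}$, so Lemma~\ref{lem:tail} makes $|F'-G'|\ge\delta/2$ exponentially unlikely. It is therefore exponentially likely that $|V(B)|\le2/n+b/(2\sqrt n)$. This is at most $b/\sqrt{2n}$ for large $n$.
\end{proof}

We can now state the union bound. Call a function $f\ge0$ on kernels \emph{negligible} if, for some $b,\gamma>0$ and all large $k$,
\[
 \E[f(M_k);\ M_k\in\cT(\Lambda_0,b)]\le4^{-k}e^{-\gamma k}.
\]
A set of kernels is negligible if its indicator is.

\begin{proposition}\label{prop:union}
It is exponentially unlikely that $B$ has an optimal kernel in a given negligible set. If $\rho$ is negligible, it is exponentially unlikely that an outside action ties with an optimal kernel.
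\end{proposition}
\begin{proof}
Decreasing $b$ preserves the defining inequality, so assume $8b<\gamma/\Lambda_0^2$. Only the kernels described in Proposition~\ref{prop:tame} need to be counted. By \eqref{eq:half}, the expected number of these that are optimal and lie in the given set is at most
\[
 \sum_{k\ge n/\Lambda_0^2}\binom rk\binom ck\bigl(\tfrac12+b\bigr)^{r+c-2k}4^{-k}e^{-\gamma k}
 \le(1+2b)^{4n}\sum_{k\ge n/\Lambda_0^2}e^{-\gamma k},
\]
which is exponentially small. To count kernels together with a tying row, choose the row and replace one factor $\frac12+b$ by $\rho$. This multiplies the bound by at most $4n$. Tying columns are handled by exchanging the players.
\end{proof}

\section{Why are the optimal strategies unique?}\label{sec:unique}

We first show that kernels with a large tie probability are too rare to matter. The proof is the swapping argument of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, as developed in \cite{TV,BVW}. It rests on a Fourier comparison of the kind introduced by Hal\'asz \cite{Hal}. The size of the exponent is unimportant here, which keeps the argument short.

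\begin{lemma}\label{lem:swap}
There is $\gamma>0$, depending only on the law, such that for all fixed $\Lambda,b$ and large $k$,
\[
 \Pp\bigl(M_k\in\cT(\Lambda,b),\ \rho\ge e^{-\gamma k}\bigr)\le5^{-k}.
\]
\end{lemma}
\begin{proof}
Put $L=5000$, and let $Y'$ be an independent copy of $Y$. Let $z\in\R^k$ have independent compound Poisson coordinates, with rate $L^{-2}$ and jumps distributed as $Y+Y'$. Let $\beta\in(0,1)$ be the largest point mass of one coordinate, and define $\gamma$ by $e^{-\gamma}=\sqrt\beta$.

For an affine hyperplane $H$ write $\rho(H)=\Pp(a\in H)$. Let $\cH$ consist of the hyperplanes $H=\{y:y\cdot x=v\}$ such that $\rho(H)\ge\beta^{k/2}$ and $x$ has at least $\sqrt k$ nonzero coordinates. The strategy $q$ of a kernel in $\cT(\Lambda,b)$ has at least $k/\Lambda^2$ nonzero coordinates. So it suffices to bound the probability that the affine hull of the rows of $M_k$ belongs to $\cH$.

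We claim that, for large $k$ and $H\in\cH$,
\begin{equation}\label{eq:lazy}
 \Pp(z\cdot x=0)\ge125\,\rho(H).
\end{equation}
Write $\Av g=\lim_{T\to\infty}(2T)^{-1}\int_{-T}^Tg(t)\,dt$. A variable with characteristic function $\chi$ has mass $\Av(e^{-itv}\chi(t))$ at $v$. Define $\omega\ge0$ by
\[
 \omega(t)^2=\sum_j\bigl(1-\phi(tx_j)^2\bigr)=\tfrac12\sum_j\E\bigl|1-e^{itx_j(Y+Y')}\bigr|^2 .
\]
Then $\Pp(z\cdot x=0)=\Av e^{-\omega^2/L^2}$. The inequality $|\phi|\le e^{-(1-\phi^2)/2}$ gives $\rho(H)\le\Av e^{-\omega^2/2}$, and this average exists because $e^{-\omega^2/2}$ is also a characteristic function. The second formula for $\omega$ shows that it is continuous, even and subadditive. Moreover $\Av\omega^2\ge\sqrt k\,\Pp(Y+Y'\ne0)>L^2$ for large $k$. Hence there are points $t_1,\dots,t_L$ with $\omega(t_i)=i$, and
\[
 \sum_{i=1}^Le^{-\omega(t-t_i)^2/2}\le\sum_{i=1}^Le^{-(\omega(t)-i)^2/2}
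 \le e^{2-\omega(t)^2/L^2}\sum_{i\in\mathbb Z}e^{-(\omega(t)-i)^2/4}\le40\,e^{-\omega(t)^2/L^2}.
\]
The middle step uses $\omega^2/L^2\le2+(\omega-i)^2/4$ for $1\le i\le L$. Since $\Av$ is translation invariant, averaging proves \eqref{eq:lazy}.

Let $\ell=\lfloor k/2\rfloor$, and let $z_1,\dots,z_\ell$ be independent copies of $z$. A subspace of dimension $d\le k/2$ contains $z$ with probability at most $\beta^{k/2}$, since on it some $d$ coordinates determine the rest. Fix $H\in\cH$ and expose the $z_i$ in turn. By \eqref{eq:lazy}, they are linearly independent and parallel to $H$ with probability at least $(124\rho(H))^\ell$.

Now let $H$ be the affine hull of the rows $a_1,\dots,a_k$ of $M_k$, taken independent of the $z_i$. If $H\in\cH$ and the $z_i$ are linearly independent and parallel to $H$, then $H$ equals
\[
 H_I=\operatorname{aff}(a_i:i\in I)+\operatorname{span}(z_1,\dots,z_\ell)
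\]
for some set $I$ of $k-\ell$ indices. Consequently
\[
 124^\ell\,\Pp(H\in\cH)\le\sum_I\E\bigl[\rho(H_I)^{-\ell};\ H_I\in\cH,\ a_i\in H_I\text{ for all }i\notin I\bigr].
\]
The $\ell$ rows outside $I$ are independent of $H_I$, so each term is at most one. Finally, $2^k124^{-\ell}\le5^{-k}$ for large $k$.
\end{proof}

\begin{theorem}\label{thm:strict}
The event $\cS$ is exponentially likely.
\end{theorem}
\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:swap} and fix $b\in(0,1/2)$ with $(1-2b)^{-2}<e^{\gamma/2}$. Define
\[
 t_k(\Lambda)=4^k\,\E[\rho;\ M_k\in\cT(\Lambda,b)] .
\]
The following estimates hold for each fixed $\Lambda$ and large $k$. On the $2k\times2k$ board, the measure \eqref{eq:count} has mass at most one. Together with \eqref{eq:half} and $\binom{2k}k\ge4^k/(2k+1)$, this gives
\[
 4^k\,\Pp(M_k\in\cT(\Lambda,b),\ M_k\text{ positive})\le(2k+1)^2(1-2b)^{-2k}.
\]
For a kernel that is not positive, apply Lemma~\ref{lem:pivot} and sum over the player and the deleted row and column. The tying action is independent of the smaller matrix, so
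\begin{equation}\label{eq:zero}
 4^k\,\Pp(M_k\in\cT(\Lambda,b),\ M_k\text{ not positive})\le8k^2\,t_{k-1}(2\Lambda).
\end{equation}
Put $\gamma'=\min(\gamma/2,1/5)$. Lemma~\ref{lem:swap} now yields
\begin{align*}
 t_k(\Lambda)&\le(4/5)^k+e^{-\gamma k}\bigl[(2k+1)^2(1-2b)^{-2k}+8k^2t_{k-1}(2\Lambda)\bigr]\\
 &\le e^{-\gamma'k}\bigl(1+t_{k-1}(2\Lambda)\bigr).
\end{align*}
The exponent $\gamma'$ does not depend on $\Lambda$. Iterate a fixed number $J$ of times, where $(J-1)\gamma'\ge\log4$, and finish with the trivial bound $t_{k-J}\le4^k$. This gives $t_k(\Lambda)=O(e^{-\gamma'k})$ for every fixed $\Lambda$.

Thus $\rho$ is negligible, and by \eqref{eq:zero} so is the set of kernels that are not positive. By Proposition~\ref{prop:union}, it is exponentially likely that every optimal kernel is strict.
\end{proof}

This proves the last assertion of Theorem~\ref{thm:main}. Combining it with Proposition~\ref{prop:tame}, \eqref{eq:half} and Lemma~\ref{lem:tail}, we see that for each $\epsilon>0$ it is exponentially likely that
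\begin{equation}\label{eq:lln}
 \cS\text{ holds},\qquad|K/n-1/2|\le\epsilon,\qquad\sqrt n\,|V(B)|\le\epsilon .
\end{equation}

\section{The weights maximize entropy}\label{sec:weights}

For $x\in\R^k$ let $\mu_x=k^{-1}\sum_j\delta_{x_j}$, and for $q\in\Delta_k$ let $\bar q=\sqrt k\,q/\|q\|$. Write $\mu_*$ for the law of $|Z|$. We measure distance by
\[
 \dist(\mu,\mu')=\sup\Bigl\{\int g\,d\mu-\int g\,d\mu':\ g\text{ is $1$-Lipschitz}\Bigr\}.
\]

\begin{proposition}\label{prop:weights}
For each $\epsilon>0$, it is exponentially likely that $\cS$ holds and the strict kernel satisfies $\dist(\mu_{\bar p},\mu_*)<\epsilon$ and $\dist(\mu_{\bar q},\mu_*)<\epsilon$.
\end{proposition}

We have to beat the probability $4^{-k}$. Positivity of $p$ will supply one factor $2^{-k}$. The vector $\bar q$ is a nonnegative approximate null vector of the kernel. We show that such a vector costs more than the other factor $2^{-k}$ unless its coordinates look half-normal. For exact null vectors and subgaussian entries, related Gaussian behavior was proved in a different way by Nguyen and Vu \cite{NV}.

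\subsection{The probability of an approximate null vector}

The next bound is a smoothed form of the Kac--Rice formula. Let $\varphi_s$ be the density of $sZ$.

\begin{lemma}\label{lem:volume}
Fix $\eta\in(0,1)$. Put $s=\eta^2/2$, $b=\eta s/3$ and $f(x)=\E\varphi_s(a\cdot x/\sqrt k)$. For large $k$, every compact set $U\subset\{x\in\R^k:\|x\|=\sqrt k\}$ satisfies
\[
 \Pp\bigl(\|M_kx\|\le bk\text{ for some }x\in U\bigr)\le e^{(3\eta-1/2)k}\int_{U^\eta}f(x)^k\,dx,
\]
where $U^\eta$ is the set of points within distance $\eta\sqrt k$ of $U$.
\end{lemma}
\begin{proof}
Put $N=M_k/\sqrt k$ and $\Gamma=N^\top N+\eta^2I$. Suppose that $x_0\in U$ and $\|Nx_0\|\le b\sqrt k$. By Markov's inequality, the Gaussian law with mean $x_0$ and covariance $s^2\Gamma^{-1}$ gives mass at least $3/4$ to the ellipsoid $\|\Gamma^{1/2}(x-x_0)\|\le2s\sqrt k$. On this ellipsoid $\|x-x_0\|\le\eta\sqrt k$ and
\[
 \|Nx\|^2\le\|N(x-x_0)\|^2+(4sb+b^2)k\le\|\Gamma^{1/2}(x-x_0)\|^2+2\eta s^2k .
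\]
Inserting this into the Gaussian density shows that, on the event in the lemma,
\begin{equation}\label{eq:kr}
 \frac34\le e^{\eta k}\int_{U^\eta}(\det\Gamma)^{1/2}\prod_{i=1}^k\varphi_s((Nx)_i)\,dx .
\end{equation}

Fix $x\in U^\eta$. The integrand has mean $f(x)^k\,\E_x(\det\Gamma)^{1/2}$, where under $\E_x$ the rows of $M_k$ are independent with density $\varphi_s(a\cdot x/\sqrt k)/f(x)$ relative to the law of $a$. Since $\|x\|\le2\sqrt k$, Jensen's inequality gives $f(x)\ge e^{-2/s^2}\varphi_s(0)$, so this density is at most $e^{2/s^2}$. Let $\Sigma=\E_x\,aa^\top$ be the second-moment matrix of one row. By the law of large numbers in $L^1$,
\[
 k^{-1}\tr\Sigma\le1+e^{2/s^2}\,\E\bigl|k^{-1}\|a\|^2-1\bigr|=1+o(1),
\]
uniformly in $x$.

A minor of $M_k$ on a set $J$ of columns has mean square $|J|!\det\Sigma_{JJ}$ under $\E_x$. This classical identity follows by expanding both determinants over permutations. Write $l=k-|J|$. The Cauchy--Binet formula and the arithmetic--geometric mean inequality give
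\begin{align*}
 \E_x\det\Gamma&=\sum_J\eta^{2l}\binom k{|J|}\frac{|J|!}{k^{|J|}}\det\Sigma_{JJ}
 =\frac{k!}{k^k}\sum_J\frac{(\eta k)^l}{l!}\,\eta^l\det\Sigma_{JJ}\\
 &\le\frac{k!}{k^k}\,e^{\eta k}\det(\Sigma+\eta I)
 \le\frac{k!}{k^k}\,e^{\eta k}\bigl(\eta+k^{-1}\tr\Sigma\bigr)^k\le e^{(2\eta-1+o(1))k}.
\end{align*}
Now apply Markov's inequality to \eqref{eq:kr}, using $\E_x(\det\Gamma)^{1/2}\le(\E_x\det\Gamma)^{1/2}$.
\end{proof}

\subsection{Volume against density}

Let $\chi_x(t)=\prod_j\phi(tx_j/\sqrt k)$ be the characteristic function of $a\cdot x/\sqrt k$. By \eqref{eq:phi},
\begin{equation}\label{eq:chi}
 |\chi_x(t)|\le\exp\Bigl(-\frac{\theta t^2}2\int_{|tu|\le u_\theta\sqrt k}u^2\,d\mu_x(u)\Bigr).
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\mu\ne\mu_*$ be a probability measure on $[0,\infty)$ with second moment $\tau^2$, where $0<\tau\le1$. There are $\eta,b,\gamma>0$ such that, for large $k$,
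\[
 \Pp\bigl(\exists\,x:\ \|x\|=\sqrt k,\ \dist(\mu_x,\mu)\le\eta,\ \|M_kx\|\le bk\bigr)\le2^{-k}e^{-\gamma k}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:volume} to $U=\{x:\|x\|=\sqrt k,\ \dist(\mu_x,\mu)\le\eta\}$. Every $x\in U^\eta$ has $\dist(\mu_x,\mu)\le2\eta$ and $1-\eta\le\|x\|/\sqrt k\le2$. Write $\varlimsup$ for $\limsup_{\eta\to0}\limsup_{k\to\infty}$. We prove that
\begin{align}
 \varlimsup\ \vol(U^\eta)^{1/k}&\le\tau\sqrt{\pi e/2},&&\text{strictly unless $\mu$ is the law of $\tau|Z|$},\label{eq:vol}\\
 \varlimsup\ \sup_{U^\eta}f&\le1/(\tau\sqrt{2\pi}),&&\text{strictly unless $\tau=1$}.\label{eq:dens}
\end{align}
The product of the two bounds is $\sqrt e/2$. Since $\mu\ne\mu_*$, one of them is strict, and Lemma~\ref{lem:volume} gives the result for small $\eta$.

\emph{Volume.} If $h$ is $L$-Lipschitz, then $\sum_jh(x_j)\le k(\int h\,d\mu+2L\eta)$ on $U^\eta$. Integrating $\prod_je^{-h(x_j)}$ over $U^\eta$ shows that
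\begin{equation}\label{eq:gibbs}
 \varlimsup\ \vol(U^\eta)^{1/k}\le e^{\int h\,d\mu}\int_\R e^{-h(u)}\,du .
\end{equation}
Let $g$ be bounded and continuous, and let $\lambda\in\R$. Take $h(u)=u^2/(2\tau^2)+\lambda g(u)$ for $u\ge0$ and $h(u)=\infty$ for $u<0$. This function is the increasing limit of the Lipschitz functions $\inf_w(h(w)+L|u-w|)$, $L\ge1$, all of which are at least $|u|-C$. So \eqref{eq:gibbs} holds for it by dominated convergence. At $\lambda=0$ the right side is $\tau\sqrt{\pi e/2}$, and its logarithmic derivative in $\lambda$ is $\int g\,d\mu-\E g(\tau|Z|)$. Unless $\mu$ is the law of $\tau|Z|$, some $g$ makes this derivative nonzero. This proves \eqref{eq:vol}.

\emph{Density.} By Fourier inversion, $f(x)=(2\pi)^{-1}\int e^{-s^2t^2/2}\chi_x(t)\,dt$. For fixed $\eta$ the Gaussian factor dominates the integrand, so Fatou's lemma gives
\begin{equation}\label{eq:fatou}
 \limsup_k\ \sup_{U^\eta}f\le\frac1{2\pi}\int\limsup_k\ \sup_{x\in U^\eta}|\chi_x(t)|\,dt .
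\end{equation}
Let $0<\tau_1<\tau$. Choose $\theta<1$ and a compactly supported Lipschitz function $g$ with $0\le g(u)\le u^2$ and $\theta\int g\,d\mu>\tau_1^2$. For small $\eta$ the last inequality holds for every $\mu_x$ with $x\in U^\eta$. By \eqref{eq:chi}, the integrand in \eqref{eq:fatou} is then at most $e^{-\tau_1^2t^2/2}$. Letting $\tau_1\uparrow\tau$ gives the weak inequality in \eqref{eq:dens}.

If $\tau<1$, apply \eqref{eq:chi} again with a fixed $\theta\in(\tau,1)$. For $|t|\le u_\theta/2$ the restriction in its integral is vacuous. Hence $|\chi_x(t)|\le e^{-\theta(1-\eta)^2t^2/2}\le e^{-\tau t^2/2}$ there, once $\eta$ is small. Since $\tau>\tau^2$, this improves the integral by a fixed amount.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
We average over the signs of the rows, a device that goes back to early work on random games \cite{Cover,FM}. Fix a matrix $M$, and let $D$ range over the $2^k$ diagonal sign matrices. If $DM$ is a kernel with row strategy $p$, invertibility of $\widehat{DM}$ shows that $\{y:y^\top M\in\R\one^\top\}$ is the line spanned by $Dp$. This line does not depend on $D$. So at most two choices of $D$ make $DM$ a positive kernel. For any event $E$ that is invariant under changes of row signs, it follows that
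\begin{equation}\label{eq:signs}
 \Pp(M_k\text{ is a positive kernel},\ E)\le2^{1-k}\,\Pp(E).
\end{equation}

The event in Lemma~\ref{lem:entropy} is invariant. A kernel in $\cT(\Lambda_0,b)$ has $\|M\bar q\|=k|v|/\|q\|\le bk$. Thus each $\mu$ in that lemma has a neighborhood for which the positive kernels with $\mu_{\bar q}$ in the neighborhood form a negligible set.

A kernel in $\cT(\Lambda_0,b)$ also has $\int u\,d\mu_{\bar q}=1/(\sqrt k\|q\|)\ge1/\Lambda_0$. The probability measures on $[0,\infty)$ with
\[
 \int u^2\,d\mu\le1,\qquad\int u\,d\mu\ge1/\Lambda_0,\qquad\dist(\mu,\mu_*)\ge\epsilon
\]
form a compact set for $\dist$, so finitely many of these neighborhoods cover it. Hence the positive kernels with $\dist(\mu_{\bar q},\mu_*)\ge\epsilon$ form a negligible set. Apply Proposition~\ref{prop:union} and Theorem~\ref{thm:strict}, and exchange the players to treat $p$.
\end{proof}

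\section{Two scores, the joint limit and the moments}\label{sec:limit}

Return to the $n\times n$ board. On $\cS$ define the scores
\[
 \xi=2\sqrt n\,(F-1+K/n),\qquad\zeta=2\sqrt n\,(G-1+K/n),
\]
and set $\xi=\zeta=0$ otherwise. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:subg}
 \Pp(|\xi|\ge t)+\Pp(|\zeta|\ge t)\le12e^{-t^2/32}\qquad(t>0).
\end{equation}
We show that the scores are asymptotically independent normals, and then express the support and the value through them.

\subsection{Adding rows and columns}

Zhou uses the likelihood ratio between nearby boards to extend the limit from squares to rectangles. Its total mass already determines the limit on the square, as in Le Cam's theory of contiguity.

\begin{lemma}\label{lem:scores}
The pair $(\xi,\zeta)$ converges in law to two independent standard normals.
\end{lemma}
\begin{proof}
Fix $\alpha,\beta\ge0$, and put $r=n+\lfloor\alpha\sqrt n\rfloor$ and $c=n+\lfloor\beta\sqrt n\rfloor$. By \eqref{eq:count},
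\[
 \Pp_{r,c}(\cS,\ K\le3n/4)=\E_{n,n}[L_n;\ \cS,\ K\le3n/4],\qquad
 L_n=\prod_{j=n+1}^r\frac F{1-K/j}\prod_{j=n+1}^c\frac G{1-K/j}.
\]
The left side tends to one by \eqref{eq:lln}. On the square, $K/n\to1/2$ in probability and $\xi$ is tight. So, uniformly for $1\le i\le\alpha\sqrt n$,
\[
 \frac F{1-K/(n+i)}=1+\frac\xi{\sqrt n}-\frac in+o_\Pp(n^{-1/2}).
\]
With the same expansion for $G$, this gives $\log L_n=\alpha\xi+\beta\zeta-(\alpha^2+\beta^2)/2+o_\Pp(1)$. When $K\le3n/4$ we also have $L_n\le e^{2\alpha|\xi|+2\beta|\zeta|}$, and this bound is uniformly integrable by \eqref{eq:subg}. Every subsequential limit $(\xi_*,\zeta_*)$ therefore satisfies
\[
 \E e^{\alpha\xi_*+\beta\zeta_*}=e^{(\alpha^2+\beta^2)/2}\qquad(\alpha,\beta\ge0).
\]
By \eqref{eq:subg} both sides are entire functions of $(\alpha,\beta)$, so they agree everywhere.
\end{proof}

\subsection{Reading the value from the passing probabilities}

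The value is comparable to a single weight, so we need a local limit theorem. The following one is a form of the interval estimate in \cite[Lemma 2.1]{Zhou}, proved by the same Fourier method. Let $\Phi$ be the distribution function of $Z$.

\begin{lemma}\label{lem:local}
For each $\epsilon>0$ there is $\delta>0$ with the following property. If $k\ge1/\delta$ and $q\in\Delta_k$ satisfies $\dist(\mu_{\bar q},\mu_*)\le\delta$, then for all $w\in\R$,
\[
 \bigl|\Pp(a\cdot q<w\|q\|)-\Phi(w)\bigr|\le\epsilon\,(|w|+k^{-1/2}).
\]
\end{lemma}
\begin{proof}
It suffices to treat a sequence of vectors $x=\bar q$ with $k\to\infty$ and $\mu_x\to\mu_*$. Put $S=a\cdot x/\sqrt k$. Both $\mu_x$ and $\mu_*$ have second moment one, so $u^2$ is uniformly integrable under $\mu_x$. Hence $\max_jx_j=o(\sqrt k)$, and Lindeberg's theorem gives $\chi_x(t)\to e^{-t^2/2}$.

Fix $T>1$. For $|t|\le u_{1/2}\sqrt k$, restricting the integral in \eqref{eq:chi} to $[0,1]$ gives $|\chi_x(t)|\le e^{-\gamma t^2}$ for some $\gamma>0$ and large $k$. For $t=y\sqrt k$ with $u_{1/2}\le|y|\le T$, the arithmetic--geometric mean inequality and the bound $|\phi'|\le1$ give
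\[
 |\chi_x(t)|^{1/k}\le\int|\phi(yu)|\,d\mu_x(u)\le\E|\phi(yZ)|+T\dist(\mu_x,\mu_*).
\]
The function $\E|\phi(yZ)|$ is continuous, and by \eqref{eq:phi} it is less than one for $y\ne0$. So the bound $e^{-\gamma t^2}$ extends to $|t|\le T\sqrt k$, with a smaller $\gamma$. By dominated convergence,
\begin{equation}\label{eq:l1}
 \int_{|t|\le T\sqrt k}\bigl|\chi_x(t)-e^{-t^2/2}\bigr|\,dt\to0 .
\end{equation}

For any $w,\Omega>0$, Selberg's construction \cite{Vaaler} gives continuous integrable functions $h_-\le\one_{[-w,w]}\le h_+$, each within $2\pi/\Omega$ of the indicator in $L^1$, whose transforms $\int h_\pm(u)e^{-itu}\,du$ vanish for $|t|>\Omega$. Take $\Omega=T\sqrt k$. The transforms are bounded by $2w+2\pi/\Omega$, so Fourier inversion and \eqref{eq:l1} give $\E h_\pm(S)-\E h_\pm(Z)=o(w+k^{-1/2})$, uniformly in $w$. Therefore
\[
 \bigl|\Pp(|S|\le w)-\Pp(|Z|\le w)\bigr|\le o(w+k^{-1/2})+\frac{\sqrt{2\pi}}{T\sqrt k}.
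\]
Here $T$ is arbitrary. One-sided limits in $w$ extend the bound to open intervals and to $w=0$. The symmetry of $S$ then gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Uniqueness was proved in Theorem~\ref{thm:strict}. On $\cS$ we have $K_R=K_C=K$ and $v=W_n$. Recall that $1/(\sqrt K\|q\|)$ is the mean of $\mu_{\bar q}$, while $\mu_*$ has mean $\sqrt{2/\pi}$. By Proposition~\ref{prop:weights} and \eqref{eq:lln}, it is exponentially likely that $\sqrt n\|p\|$ and $\sqrt n\|q\|$ are within any fixed tolerance of $\sqrt\pi$.

Apply Lemma~\ref{lem:local} to $q$ with $w=W_n/\|q\|$, and to $p$ with $w=-W_n/\|p\|$. Both arguments are small by \eqref{eq:lln}, and $\Phi'(0)=1/\sqrt{2\pi}$. So for each $\epsilon>0$ there is an exponentially likely event $E_\epsilon\subset\cS$ on which
\[
 \Bigl|\sqrt n\,(F-\tfrac12)-\frac{nW_n}{\pi\sqrt2}\Bigr|+\Bigl|\sqrt n\,(G-\tfrac12)+\frac{nW_n}{\pi\sqrt2}\Bigr|\le\epsilon\,(1+n|W_n|).
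\]
Taking the sum and the difference of the scores, we obtain on $E_\epsilon$
\begin{equation}\label{eq:linear}
 \left|\frac{K-n/2}{\sqrt{n/8}}-\frac{\xi+\zeta}{\sqrt2}\right|
 +\left|nW_n-\frac\pi2\cdot\frac{\xi-\zeta}{\sqrt2}\right|\le4\epsilon\,(1+n|W_n|).
\end{equation}
The choice $\epsilon=1/8$ shows that
\begin{equation}\label{eq:dominate}
 n|W_n|+\frac{|K-n/2|}{\sqrt n}\le C(1+|\xi|+|\zeta|)\qquad\text{on }E_{1/8}.
\end{equation}
In particular $nW_n$ is tight. Since $\epsilon$ is arbitrary, the left side of \eqref{eq:linear} tends to zero in probability. Lemma~\ref{lem:scores} now gives \eqref{eq:main}.

It remains to prove \eqref{eq:moments}. By \eqref{eq:subg} and \eqref{eq:dominate}, the event $E_{1/8}$ makes a bounded contribution to every fixed moment of the three coordinates in \eqref{eq:main}. Its complement contributes $o(1)$ for the supports, because $K_R,K_C\le n$.

For the value, let $X_1,\dots,X_n$ be the largest absolute entries of the $n$ columns. They are independent, with $\E X_j^2\le n$. Pure column strategies give $W_n\le\min_jX_j$, and $W_n$ is symmetric by exchange of the players. Hence, for each integer $1\le l\le n$,
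\[
 \E W_n^{2l}\le2\,\E(X_1^2\cdots X_l^2)\le2n^l .
\]
By Cauchy--Schwarz, the complement of $E_{1/8}$ contributes $o(1)$ to $\E|nW_n|^l$ for each fixed $l$. Thus every fixed moment of each coordinate stays bounded as $n\to\infty$. With \eqref{eq:main}, this gives convergence of the means and of all absolute moments of positive order, and \eqref{eq:moments} follows.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BE} J.~Berg and A.~Engel, Matrix games, mixed strategies, and statistical mechanics, \emph{Phys. Rev. Lett.} 81 (1998), 4999--5002.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{BVW} J.~Bourgain, V.~H.~Vu and P.~M.~Wood, On the singularity probability of discrete random matrices, \emph{J. Funct. Anal.} 258 (2010), 559--603.
\bibitem{CG} M.~C.~Campi and S.~Garatti, Wait-and-judge scenario optimization, \emph{Math. Program.} 167 (2018), 155--189.
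\bibitem{CM} R.~Cosson and L.~Massouli\'e, The value of random zero-sum games, arXiv:2601.07759 (2026).
\bibitem{Cover} T.~M.~Cover, The probability that a random game is unfair, \emph{Ann. Math. Statist.} 37 (1966), 1796--1799.
\bibitem{FM} W.~G.~Faris and R.~S.~Maier, The value of a random game: the advantage of rationality, \emph{Complex Systems} 1 (1987), 235--244.
\bibitem{GC} S.~Garatti and M.~C.~Campi, Risk and complexity in scenario optimization, \emph{Math. Program.} 191 (2022), 243--279.
\bibitem{Hal} G.~Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, \emph{Period. Math. Hungar.} 8 (1977), 197--211.
\bibitem{Jon} J.~Jonasson, On the optimal strategy in a random game, \emph{Electron. Commun. Probab.} 9 (2004), 132--139.
\bibitem{KKS} J.~Kahn, J.~Koml\'os and E.~Szemer\'edi, On the probability that a random $\pm1$-matrix is singular, \emph{J. Amer. Math. Soc.} 8 (1995), 223--240.
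\bibitem{KM} V.~Koltchinskii and S.~Mendelson, Bounding the smallest singular value of a random matrix without concentration, \emph{Int. Math. Res. Not.} (2015), 12991--13008.
\bibitem{NV} H.~H.~Nguyen and V.~H.~Vu, Normal vector of a random hyperplane, arXiv:1604.04897 (2016).
\bibitem{SS} L.~S.~Shapley and R.~N.~Snow, Basic solutions of discrete games, in \emph{Contributions to the Theory of Games I}, Ann. of Math. Stud. 24, Princeton University Press, 1950, 27--35.
\bibitem{TV} T.~Tao and V.~Vu, On random $\pm1$ matrices: singularity and determinant, \emph{Random Structures Algorithms} 28 (2006), 1--23.
\bibitem{Vaaler} J.~D.~Vaaler, Some extremal functions in Fourier analysis, \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.
\bibitem{Zhou} H.~Zhou, Equilibrium fluctuations and exact ties in random matrix games, arXiv:2611.38719 (2026).
\end{thebibliography}
\end{document}
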